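# Sharp Initialization Thresholds for Training Transformers to Recognize Word Co-occurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Kailkhura, Wang and Liang proved that gradient flow trains a one-layer transformer to recognize the co-occurrence of two words, starting from attention scores of vanishing size. We determine how large the random initial scores can be. Let $L$ be the sentence length, $n$ the sample size and $d$ the vocabulary size, and let the scores have standard deviation $b\sqrt{2\log L}$. We find three sharp thresholds for this standard deviation. They are the values of $\sqrt{2\log x}-\sqrt{2\log(x/L)}$ at $x=d$, $x=nL$ and $x=L$.

Below the first threshold, the test loss reaches every inverse polynomial. Between the first and the third, the best test loss along the trajectory is $L^{-(1/b-b)^2/4+o(1)}$. At the second, the time needed to classify the training set jumps by a factor of about $n/L$. Above the third, the best test loss converges to a positive constant, which we identify. The lower bounds hold for polynomially wide networks up to time $\exp(L^c)$, with all four weight matrices trained, clean labels, and vanishing training loss.

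## 1 Introduction

Theories of transformer training usually start the attention scores at or near zero, so that every token first attends uniformly. Experiments, however, show that the scale of the initialization affects what a transformer learns [ZLW+24, GG25]. This raises the question of the scale at which a training guarantee stops being true.

We answer it for the word co-occurrence problem of [YKWL24]. A sentence is positive when it contains two designated words. Every sentence also contains a common token and many irrelevant words. In [YKWL24], gradient flow classifies the training set by time $\tilde O(1/m)$, where $m$ is the embedding dimension (Phase 1). It then drives the training and test losses to $1/\mathrm{poly}(m)$ (Phase 2). The initial scores there have standard deviation $\tilde\Theta(1/(Lm))$.

The trained network solves the task by adding up word values, for instance $2$ for each target and $-3$ for the common token. This works if each word is counted once. The number of times a word is counted is a *column* sum of the attention matrix, whereas softmax normalizes only the *rows*. One irrelevant word that spends all its attention on the common token turns $2+2-3$ into $2+2-6$. Our three thresholds are the scales at which such a word first appears in the vocabulary, in the training set, and in a typical sentence.

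Our contributions are as follows.

- We extend the loss guarantee of [YKWL24] from vanishing scores to scores of order $\sqrt{\log L}$, with the optimal constant. This covers scores of constant size.
- Beyond that constant, we prove matching upper and lower bounds on the best test loss of gradient flow. We obtain its exact exponent in the intermediate regime and its exact limit in the last regime.
- We determine the length of Phase 1 on both sides of its own threshold.
- We show that a causal mask creates the same obstruction at the original small initialization.

### 1.1 Related Work

**Training transformers.** Since [YKWL24], slow early learning of attention has also been established for regular languages [HLY25]. The closest lower bound we know is in [HG26]. For an occurrence task on inputs of variable length, it shows that any attention head that is held fixed fails on some target word. In our setting uniform attention solves the task and attention is trained. The question is how much randomness the solution tolerates.

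**Random attention.** The analogy between a softmax row and the random energy model [Der81] is not ours. It was used for associative memories in [LM24], which also distinguishes typical patterns from all patterns. The closest work is [GG25]. It identifies $\sqrt{2\log L}$ as the scale of entropy collapse at initialization, and studies the effect on training experimentally. Our third threshold is this scale. The first two are lower and depend on the vocabulary and the sample size.

Column sums are shown to converge to one for scores of constant size in [HCK25]. Scaling limits of attention rows and of pooled outputs are studied in [CLPR25, BCL+26, Yan26], and the logarithmic position profile of causal averaging appears in [Cho26]. These results concern attention with fixed or random weights. To our knowledge, sharp thresholds in the score scale were not previously known for the test loss of a trained transformer.

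**Techniques.** We adapt the comparator argument of [JT20] to show that attention is lazy in the sense of [COB19]. Gaussian interpolation and the Poisson–Dirichlet limit of the random energy model are standard [Tal03].

## 2 Problem Setting

**Notations.** All limits are as $L\to\infty$. We write $A\lesssim B$ for $A\le L^{o(1)}B$, and $A\approx B$ if also $B\lesssim A$. A quantity is *negligible* if it is $L^{-\omega(1)}$. "With high probability" (w.h.p.) means with probability tending to one over the initialization. The Euclidean norm is $|\cdot|$.

### 2.1 Data Model

We use the data of [YKWL24]. Their word embeddings are orthonormal, so by rotation invariance we identify words with coordinates $1,\dots,d$. Words $1,2$ are the targets and word $3$ is the common token. We call these three *special*, and the others *fillers*.

**Definition 2.1 (Data distribution).** A sentence $X=(x_1,\dots,x_L)$ has a type $\chi\in\{0,1\}^3$, which records the special words it contains. With probability $1/2$, the type is $(1,1,1)$ and $y=1$. Each of the types $(1,0,1)$, $(0,1,1)$, $(0,0,1)$ has probability $1/6$ and $y=-1$. The special words present occur once each, at uniformly random distinct positions. The other positions hold independent uniform fillers.

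**Assumption 1** (as in [YKWL24])**.** The training set $\{(X_i,y_i)\}_{i\le n}$ is fixed, has exactly these type proportions, and uses no filler twice.

We write $P_{\rm te}$ for the data distribution and $P_{\rm tr}$ for the empirical distribution of the training set.

### 2.2 Transformer Architecture and Training

Let $k_j,q_j$ be the columns of $W_K,W_Q\in\mathbb R^{m\times d}$. Write $V=W_V\in\mathbb R^{m\times d}$. The linear MLP has neurons $w_1,\dots,w_{m_1}\in\mathbb R^m$ and fixed signs $a_j$. Put $u=\sum_j a_jw_j$ and $G=V^\top u$. Position $l$ gives word $j$ the attention

$$p_{l,j}=\frac{\#\{l':x_{l'}=j\}\,\exp(\langle k_j,q_{x_l}\rangle/\sqrt m)}{\sum_{l'}\exp(\langle k_{x_{l'}},q_{x_l}\rangle/\sqrt m)} .$$

The model of [YKWL24] at time $t$ is

$$F^{(t)}(X)=\langle G^{(t)},A^{(t)}(X)\rangle,\qquad A^{(t)}_j(X)=\sum_{l=1}^L p^{(t)}_{l,j}.$$

We abbreviate $A=A^{(0)}$.

**Initialization.** All entries are independent centered Gaussians. Their variance is $\sigma_1^2$ for the neurons, $\sigma_0^2$ for $V$, and $\beta$ for $W_K$ and $W_Q$. Each score then has standard deviation $\beta$. The choice in [YKWL24] is $\beta=\sigma_0^2$.

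**Training.** Let $\ell(x)=\log(1+e^{-x})$. All four matrices follow gradient flow on $\widehat{\mathcal L}=\mathbb E_{P_{\rm tr}}\ell(yF)$. The test loss is $\mathcal L=\mathbb E_{P_{\rm te}}\ell(yF)$.

**Condition 1.** There are constants $N>1$, $D>N+1$, $\varepsilon_0>0$ and $b\ge0$ such that

- $n\approx L^N$ and $d\approx L^D$;
- $L^{\varepsilon_0}(m_1+L)\le m\le \mathrm{poly}(L)$;
- $\sigma_0^2\approx 1/(Lm)$, $\sigma_1^2\approx1/m_1$, and $\sigma_0^2\sigma_1^2Lmm_1\le(\log L)^{-6}$;
- $\beta/\sqrt{2\log L}\to b$.

The third item is the scaling of [YKWL24] with an explicit logarithmic factor. We assume Condition 1 throughout. For the lower bounds we also need the network to be **wide**, meaning $m\ge n(n+m_1)$. This is compatible with all size requirements of [YKWL24].

## 3 Main Results

**Challenges.** The attention rows are dependent through their shared keys, and the test loss is decided by rare sentences under a single draw of the weights. A lower bound must also exclude that training repairs these sentences. The gradient balancing argument of [YKWL24] does not apply, because sentences of the same type no longer behave alike.

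**Our General Idea.** We show that on almost all test sentences the trained network is close to a linear function of three numbers, the initial column sums of the special words. Training sentences that this function misclassifies are memorized through their fillers. Their gradients therefore decay before attention has moved. It then remains to find the law of the three column sums.

Define

$$b_{\rm voc}=\sqrt D-\sqrt{D-1},\qquad b_{\rm tr}=\sqrt{N+1}-\sqrt N,\qquad \kappa=\begin{cases}\frac14(1/b-b)^2,&b<1,\\ 0,&b>1,\end{cases}$$

with $\kappa=\infty$ at $b=0$. Then $0<b_{\rm voc}<b_{\rm tr}<1$. Moreover, $b<b_{\rm voc}$ is equivalent to $\kappa>D-1$, and $b<b_{\rm tr}$ is equivalent to $\kappa>N$.

**Theorem 3.1 (Phase 1 and training loss).** *Let $T_1=\inf\{t:\min_iy_iF^{(t)}(X_i)\ge1\}$. With high probability:*

1. *If $b<b_{\rm tr}$, then $T_1\approx1/m$.*
2. *If $b>b_{\rm tr}$, $b\neq1$ and the network is wide, then $T_1\approx n/(Lm)$.*
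3. *For every $b$, a wide network satisfies $\widehat{\mathcal L}(t)\lesssim n/(Lmt)$ up to any fixed polynomial time.*

Thus optimization succeeds at every scale, although Phase 1 becomes longer.

For $b>1$, let $B\sim\mathrm{Beta}(1-1/b,\,1/b)$. Let $\zeta_1,\zeta_2,\zeta_3$ be independent nonnegative variables with

$$\log\mathbb Ee^{-\lambda\zeta_j}=-\mathbb E\,\frac{1-e^{-\lambda B}}{B}\qquad(\lambda\ge0).\tag{1}$$

This law is infinitely divisible, with mean $1$ and variance $1-1/b$. With $(\chi,y)$ drawn independently as in Definition 2.1, set

$$\mathcal R_b(\theta)=\mathbb E\,\ell\Big(y\sum_{j=1}^3\theta_j\chi_j\zeta_j\Big),\qquad \ell^\star(b)=\min_{\theta\in\mathbb R^3}\mathcal R_b(\theta).$$

**Theorem 3.2 (Phase 2 and test loss).** *There is $c=c(b,N,D)>0$ such that the following holds with high probability for $\mathcal L^\star=\inf_{t\le\exp(L^c)}\mathcal L(t)$.*

1. *If $b<b_{\rm voc}$, then for each fixed $K$ both losses are at most $m^{-K}$ at some time $T\le\mathrm{poly}(m)$.*
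2. *If $b_{\rm voc}<b<1$ and the network is wide, then $\mathcal L^\star=L^{-\kappa+o(1)}$.*
3. *If $b>1$ and the network is wide, then $\mathcal L^\star=\ell^\star(b)+o(1)$, and $\ell^\star(b)>0$.*

*In cases 2 and 3, at every $t\le\exp(L^c)$ with $\mathcal L(t)\le2/3$, the test error is at least $L^{-\kappa-o(1)}$ and $\Omega(1)$, respectively. All upper bounds are attained in polynomial time and do not require a wide network.*

The guarantee of an arbitrary inverse polynomial test loss therefore extends up to $b_{\rm voc}$ and no further. For the sample sizes of [YKWL24] we have $N\ge2$, so $b_{\rm voc}<\sqrt3-\sqrt2<0.32$. The guarantee ends at less than a third of the entropy collapse scale. The floors $L^{-\kappa}$ and $\ell^\star(b)$ do not depend on $n$. The condition $\mathcal L(t)\le2/3$ only excludes predictors whose loss is near or above the trivial value $\log2$.

The floors come from training, since the model can express the rule. If $k_1=k_2=k_3$, the special words present in a sentence receive equal attention. Then $G=\lambda(2,2,-3,0,\dots,0)$ has test loss tending to zero as $\lambda\to\infty$, whatever the other keys and queries are.

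A causal mask also makes the column sums unequal, even when the scores vanish.

**Theorem 3.3 (Causal mask).** *Let position $l$ attend only to positions $l'\le l$. Suppose that $\beta\le1/\log L$ and the network is wide. There is $c>0$ such that with high probability, at every $t\le\exp(L^c)$, either $\mathcal L(t)>2/3$ or the test error is at least $1/6-o(1)$.*

A classifier that ignores the second target word already has error $1/6$.

## 4 Proof Outline: Column Sums and Gradient Flow

### 4.1 Initialization: How Often a Word Is Counted

Let $\xi(X)=(A_1,A_2,A_3)$ and $\rho=\log^2L$. Call $X$ **tame** if $\max_jA_j(X)\le\rho$ and $|F^{(0)}(X)|\le1/\log L$. Call it **regular** if $\|\xi-\chi\|_\infty\le1/\rho$.

For $b<1$, a softmax denominator is typically $L^{1+b^2+o(1)}$. A given score exceeds $(1+b^2)\log L$ with probability $L^{-1-\kappa+o(1)}$. A filler with such a score on a special word adds nearly one to that word's count. The next two lemmas show that this event determines the failure rate.

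**Lemma 4.1.** *With high probability:*

1. *All training sentences are tame, and $P_{\rm te}(\text{not tame})$ is negligible.*
2. *If $b<1$ and $0<\kappa'<\kappa$ is fixed, irregular sentences have measure at most $L^{-\kappa'}$ under both $P_{\rm te}$ and $P_{\rm tr}$. In particular, all training sentences are regular if $b<b_{\rm tr}$.*
3. *If $b<b_{\rm voc}$, then $P_{\rm te}(\text{irregular})$ is negligible.*

**Lemma 4.2.** *Let $b\ne1$. Suppose that $P=P_{\rm te}$ and $b>b_{\rm voc}$, or that $P=P_{\rm tr}$ and $b>b_{\rm tr}$. There is $c_1>0$ such that w.h.p. $\mathbb E_P|\xi|\le3+o(1)$ and*

$$\inf_{\theta\in\mathbb R^3}P\big(y\langle\theta,\xi\rangle\le-c_1|\theta|\big)\gtrsim L^{-\kappa}.\tag{2}$$

*If $b>1$, the infimum is at least $c_1$, and $\mathcal R_P(\theta):=\mathbb E_P\,\ell(y\langle\theta,\xi\rangle)$ converges in probability to $\mathcal R_b(\theta)$, uniformly on bounded sets.*

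### 4.2 Training: Reduction to Three Coordinates

Write $u_0,V_0$ for the initial values and $h=|u_0|^2\approx m$. Define

$$\Gamma(t)=(V(t)-V_0)^\top u_0,\qquad\theta=(\Gamma_1,\Gamma_2,\Gamma_3),\qquad M_i=y_i\sum_{j\ge4}\Gamma_jA_j(X_i).$$

Thus $M_i$ is the margin that sentence $i$ gains by memorization. Let $g_i=-\ell'(y_iF^{(t)}(X_i))$ and $\tau_i(t)=\frac hn\int_0^tg_i$. For $z\in\mathbb R^d$, let $\widehat{\mathcal R}(z)=\mathbb E_{P_{\rm tr}}\ell(y\langle z,A\rangle)$.

**Lemma 4.3.** *Fix $c_0>0$. With high probability, whenever $z$, $T$ and $\Lambda\ge1$ satisfy*

$$|z|^2+hT\,\widehat{\mathcal R}(z)\le\Lambda,\qquad\eta:=\Lambda(m_1+\Lambda L)/m\le L^{-c_0},$$

*the following hold for all $t\le T$.*

1. *$|\Gamma|\le3\sqrt\Lambda$ and $\widehat{\mathcal L}(t)\le\frac{|z|^2}{2ht}+(1+o(1))\widehat{\mathcal R}(z)\le\frac{2\Lambda}{ht}$.*
2. *Every tame sentence has $|F^{(t)}(X)-\langle\Gamma,A(X)\rangle|\le2/\log L$. Every sentence has $|F^{(t)}(X)|\le\mathrm{poly}(L)$.*
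3. *Each $M_i$ is nondecreasing, and $L\tau_i/3\le M_i\le2\rho L\tau_i$. Moreover, $\sum_iM_i^2\lesssim L\Lambda$ and $\max_{j\ge4}|\Gamma_j|\lesssim\sqrt{\Lambda/L}$.*

In particular,

$$y_iF^{(t)}(X_i)=y_i\langle\theta,\xi(X_i)\rangle+M_i+o(1).\tag{3}$$

For upper bounds on the test loss, we take $z$ supported on the special words and stop early. For lower bounds, we let $z$ memorize the irregular training sentences. This controls the flow up to time $\exp(L^c)$, and (2) then applies to every value of $\theta(t)$.

## 5 Discussion and Future Directions

The co-occurrence rule is learned when the column sums of the initial attention are close to one, even if its rows are far from uniform. Doubly stochastic attention [SABP22] enforces this property, and its training dynamics would be a natural next case.

Our results are asymptotic and leave the critical values themselves open. We extend the classification and loss guarantees of [YKWL24], but do not study the signs of the small attention updates described there. The width assumption lets memorization act before attention moves. We do not know whether gradient flow repairs the column sums when $n$ is much larger than $m$.

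## A Gradient Flow Dynamical System

The loss $\ell$ is convex and $1$-Lipschitz, and $|\ell'|\le\ell$. Hence $\ell(x+\delta)\le e^{|\delta|}\ell(x)$. The objective is smooth and nonnegative, so the flow exists for all time.

With $r=\frac1n\sum_ig_iy_iA^{(t)}(X_i)$, the chain rule gives

$$\dot V=ur^\top,\qquad\dot u=m_1Vr.\tag{4}$$

Writing $f_l=\sum_jp_{l,j}G_j$, we also have

$$\frac{\partial F}{\partial k_j}=\frac1{\sqrt m}\sum_lp_{l,j}(G_j-f_l)q_{x_l},\qquad\frac{\partial F}{\partial q_x}=\frac1{\sqrt m}\sum_{l:x_l=x}\sum_jp_{l,j}(G_j-f_l)k_j .$$

Training sentences repeat no word, and $\max_jA^{(t)}_j\ge1$. So the speed of every key and query is at most

$$2\,\widehat{\mathcal L}\;\|G\|_\infty\cdot\max_{i,j}A^{(t)}_j(X_i)\cdot\max_j\frac{\max(|k_j|,|q_j|)}{\sqrt m}.\tag{5}$$

## B Initialization

Let $C_{ij}=\langle k_i,k_j\rangle/(\beta m)$. Standard Gaussian tail bounds and union bounds give the following outside a negligible event:

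- $|C_{ij}-\delta_{ij}|\le m^{-1/3}$ and $|q_j|^2=(1+o(1))\beta m$ for all $i,j$;
- $h=(1+o(1))\sigma_1^2m_1m$ and $\|G^{(0)}\|_\infty\le L^{-1/2}$;
- every set of at most $L$ columns of $V_0$ has operator norm at most $2\sigma_0\sqrt m\lesssim L^{-1/2}$.

For the last item, there are $e^{O(L\log L)}$ sets, and each fails with probability at most $e^{-m/8}$. Below, "given the keys" refers to any keys satisfying the bound on $C$. All estimates are uniform over such keys.

Let $J=\lceil\log\log L\rceil$. A test sentence has fewer than $L-J$ distinct words with probability at most $(L^2/(d-3))^J$. This is negligible since $D>2$. We therefore fix a sentence with at least $L-J$ distinct words. Given the keys, the attention rows of its distinct words are i.i.d. Let $p$ denote one such row.

### B.1 Comparison with Independent Scores

The *independent model* is the row obtained by giving the distinct words i.i.d. $\mathcal N(0,\beta^2)$ scores.

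**Lemma B.1.** *Let $\phi=\prod_jp_j^{\gamma_j}$, where $\gamma_j\ge0$ and $\gamma=\sum_j\gamma_j\ge1$. The mean of $\phi$ given the keys is within a factor $\exp(3\gamma^2\beta^2m^{-1/3})$ of its mean in the independent model.*

*Proof.* Given the keys, the score vector is $\mathcal N(0,\beta^2C)$. As a function of the scores, $\log\phi$ has gradient of $\ell_1$ norm at most $2\gamma$, and Hessian $-\gamma(\mathrm{diag}(p)-pp^\top)$. Hence $\sum_{i,j}|\partial_i\partial_j\phi|\le6\gamma^2\phi$. Along the covariances $\beta^2(I+s(C-I))$, Gaussian integration by parts gives

$$\Big|\frac{d}{ds}\mathbb E\phi\Big|=\frac{\beta^2}2\Big|\sum_{i,j}(C-I)_{ij}\,\mathbb E\,\partial_i\partial_j\phi\Big|\le3\gamma^2\beta^2m^{-1/3}\,\mathbb E\phi .$$

Integrate over $s\in[0,1]$. ∎

In the independent model with scores $s_j$, we have $p_j\le(J+1)e^{s_j}/\sum_ie^{s_i}$, where the sum is over distinct words. So $\mathbb Ep_j\le(J+1)/(L-J)$. At most $J$ words are repeated, and the others have equal means by symmetry. Lemma B.1 now gives, given the keys,

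$$\mathbb Ep_j=O(J/L)\ \text{ for all }j,\qquad L\,\mathbb Ep_j=1+O(L^{-1/4})\ \text{ if }j\text{ occurs once}.\tag{6}$$

**Lemma B.2.** *Let $b<1$ and $\varepsilon>0$. Take between $L/2$ and $L$ i.i.d. centered Gaussians $s_j$ with standard deviation $(b+o(1))\sqrt{2\log L}$. Then $\sum_je^{s_j}\ge L^{1+b^2-\varepsilon}$ outside a negligible event.*

*Proof.* Each standardized score exceeds $b\sqrt{2\log L}$ with probability $L^{-b^2+o(1)}$. By the Chernoff bound, at least $L^{1-b^2-o(1)}$ of them do so outside a negligible event. Each contributes at least $L^{2b^2-o(1)}$. ∎

### B.2 Proof of Lemma 4.1

We bound the failure probability for a fixed sentence. Fubini's theorem and Markov's inequality then give the claims for $P_{\rm te}$ and $P_{\rm tr}$. A set of $P_{\rm tr}$-measure below $1/n$ is empty.

*Item 1.* Given the keys, $A_j\le(J+1)S$, where $S$ is a sum of independent $[0,1]$ variables with total mean $O(J)$. Thus $\mathbb Ee^S\le e^{O(J)}$, and the event $\max_jA_j>\rho$ is negligible. On its complement, $|A|^2\le\rho L$. Given $u_0$ and $A$, the output $F^{(0)}$ is then a centered Gaussian with variance $h\sigma_0^2|A|^2\le2(\log L)^{-4}$. So the event $|F^{(0)}|>1/\log L$ is negligible too.

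*Item 2.* Let $j$ be a special word of the sentence, and fix $\gamma\ge1$. In the independent model, Lemma B.2 gives $p_j^\gamma\le e^{\gamma s_j}L^{-\gamma(1+b^2-\varepsilon)}$ outside a negligible event. By Lemma B.1 and Markov's inequality, given the keys,

$$\Pr(p_j>L^{-\varepsilon})\lesssim L^{\gamma^2b^2-\gamma(1+b^2)+2\gamma\varepsilon}.$$

For $b>0$, take $\gamma=(1+b^2)/(2b^2)$, which makes the exponent $-1-\kappa+2\gamma\varepsilon$. For $b=0$, take $\gamma$ large. In both cases, for any $\kappa''\in(\kappa',\kappa)$ and all small enough $\varepsilon$,

$$\Pr(p_j>L^{-\varepsilon})\le L^{-1-\kappa''}.\tag{7}$$

Let $\tilde A_j=\sum_l\min(p_{l,j},L^{-\varepsilon})$. By (6) and (7), its mean given the keys is $1+O(L^{-1/4}+L^{-\kappa''})$. Grouped by query word, it is a sum of independent terms bounded by $(J+1)L^{-\varepsilon}$. Bernstein's inequality gives $|\tilde A_j-1|\le1/\rho$ outside a negligible event.

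Outside that event, an irregular sentence must have $p_{l,j}>L^{-\varepsilon}$ for some $l$ and some special $j$. By (7), this has probability at most $3L^{-\kappa''}$.

*Item 3.* With high probability, all $3d$ scores on special keys are at most $(2b\sqrt D+\varepsilon)\log L$. Given a query, its scores on distinct words are i.i.d. Gaussians, so Lemma B.2 also bounds the actual denominators. Outside a negligible event, every special $j$ then has

$$p_{l,j}\le L^{2b\sqrt D-1-b^2+2\varepsilon}\quad\text{for all }l.$$

Since $b<b_{\rm voc}$, we have $2b\sqrt D<1+b^2$. For small $\varepsilon$ the bound is below $L^{-\varepsilon}$, and the argument of item 2 applies. ∎

### B.3 Proof of Lemma 4.2 for $b<1$

The bound on $\mathbb E_P|\xi|$ follows from Lemma 4.1 and $|\xi|\le L$. Consider the five vectors

$$(1,1,1),\quad-(1,0,1),\quad-(0,1,1),\quad(1,1,2),\quad-(2,0,1).$$

Suppose that $\theta$ has nonnegative inner product with all five. The middle three sum to zero, so they are all orthogonal to $\theta$, and $\theta=s(1,1,-1)$. The first and last vectors then force $s=0$. By compactness, there is $c_1>0$ such that every $\theta$ has inner product at most $-2c_1|\theta|$ with one of the five.

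It suffices to show that, for each of the five vectors, $y\xi$ lies within $c_1$ of it with $P$-measure $\gtrsim L^{-\kappa}$. Regular sentences do this for the first three. For the last two, we need sentences with $\xi$ close to $\chi+e_j$, where $(\chi,j)$ is $((1,1,1),3)$ or $((1,0,1),1)$.

Fix a small $\delta>0$ and condition on the keys. Say that a filler is *locked* if its score on word $j$ is at least $(1+b^2+\delta)\log L$. Fillers are locked independently, with probability

$$\pi=L^{-(1+b^2+\delta)^2/(4b^2)+o(1)}=L^{-1-\kappa-O(\delta)+o(1)}.$$

Note that $L\pi\to0$. Let $E$ be the set of sentences of type $\chi$ that repeat no word and contain a locked filler.

- For $P_{\rm tr}$, the number of training sentences in $E$ is binomial with mean of order $nL\pi$. This tends to infinity because $\kappa<N$.
- For $P_{\rm te}$, the number of locked fillers in the vocabulary is binomial with mean $(d-3)\pi$. This tends to infinity because $\kappa<D-1$.

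In both cases, $P(E)=\Omega(L\pi)$ with high probability.

Now fix a sentence of type $\chi$ without repeats, and condition on the filler at position $l$ being locked. Let $s_i$ be its scores. Gaussian conditioning gives, for every $s_j\ge(1+b^2+\delta)\log L$,

$$\mathbb E\Big[\sum_{i\ne j}e^{s_i-s_j}\,\Big|\,s_j\Big]\le L^{1+b^2+o(1)}e^{-(1-2m^{-1/3})s_j}\lesssim L^{-\delta}.$$

So $p_{l,j}\to1$ in conditional probability. The other $L-1$ rows are independent of row $l$. Their total weight on each special word present has mean $1+o(1)$ by (6). Its variance is at most $2L^{-\varepsilon}+L^{-\kappa''}$ by (6) and (7). Hence $\xi\to\chi+e_j$ in conditional probability.

Summing over $l$, the part of $E$ where $|\xi-\chi-e_j|>c_1$ has expected measure $o(L\pi)$. By Markov's inequality, the rest of $E$ has measure $\Omega(L\pi)$ with high probability. Since $\delta$ is arbitrarily small, (2) follows. ∎

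### B.4 Proof of Lemma 4.2 for $b>1$

Put $\alpha=1/b$. We use the following fact from [PY97]. Take a Poisson process on $(0,\infty)$ with $x^{-\alpha}$ expected points above $x$, and divide its points by their sum. A size-biased pick from the resulting weights has law $\mathrm{Beta}(1-\alpha,\alpha)$. Thus the sum of their $\gamma$-th powers has mean $\mathbb EB^{\gamma-1}$ for $\gamma\ge1$.

*One row.* Consider the independent model without repeats. Let $t_L$ be the upper $1/L$ quantile of the standard Gaussian, and put $Y_j=\exp(s_j-\beta t_L)$. Mills' ratio gives, for each $x>0$,

$$L\Pr(Y_j>x)\to x^{-\alpha},\qquad L\,\mathbb E[Y_j;Y_j\le x]\to\frac{\alpha x^{1-\alpha}}{1-\alpha}.$$

By the first limit, the $Y_j$ converge to the Poisson process above. By the second, the small points contribute arbitrarily little to their sum. Bounded convergence gives $L\,\mathbb Ep_j^\gamma\to\mathbb EB^{\gamma-1}$ for all integers $\gamma\ge1$. By symmetry, $\mathbb Ep_ip_j\le1/(L(L-1))$ for $i\ne j$. Lemma B.1 transfers both estimates, up to a factor $1+o(1)$, to the actual row given the keys.

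*One sentence.* Approximate $(1-e^{-\lambda x})/x$ uniformly on $[0,1]$ by polynomials. The two estimates give, for $\lambda_1,\lambda_2,\lambda_3\ge0$,

$$L\,\mathbb E\big[1-e^{-\sum_{j\le3}\lambda_jp_j}\big]\to\sum_{j\le3}\chi_j\,\mathbb E\,\frac{1-e^{-\lambda_jB}}B .$$

Let $\xi'$ be the part of $\xi$ contributed by the rows of fillers. These $L-O(1)$ rows are i.i.d. given the keys. By (1), $\xi'$ therefore converges in law to $(\chi_j\zeta_j)_{j\le3}$. By (6), it has bounded second moments, and $\mathbb E|\xi-\xi'|=O(1/L)$.

*Averages over sentences.* Let $\phi(y,\xi)$ be Lipschitz in $\xi$. Sentences with repeats have measure $O(L^2/d)$, so by tameness they contribute $o(1)$ to $\mathbb E_P\phi$. Given the keys, the vectors $\xi'$ of two sentences with no common filler are independent. Pairs with a common filler have $P\otimes P$-measure $o(1)$. Chebyshev's inequality gives

$$\mathbb E_P\,\phi(y,\xi)\to\mathbb E\,\phi\big(y,(\chi_j\zeta_j)_j\big)\quad\text{in probability}.\tag{8}$$

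Taking $\phi=|\xi|$ gives $\mathbb E_P|\xi|\le3+o(1)$. The functions $\mathcal R_P$ are thus uniformly Lipschitz w.h.p., so their convergence is uniform on bounded sets.

*Misclassified mass.* A nonconstant infinitely divisible variable is unbounded. In the limit, every unit vector $\theta$ therefore has a negative margin with positive probability:

- if $\theta_3>0$, on type $(0,0,1)$;
- if $\theta_1>0$, on type $(1,0,1)$, and symmetrically if $\theta_2>0$;
- if no coordinate is positive, on type $(1,1,1)$.

Let $\phi_\theta=\min\{1,(-y\langle\theta,\xi\rangle)_+\}$. By compactness, its limiting mean is at least some $3c_1>0$ on the unit sphere. By (8) and the uniform Lipschitz bound, $\mathbb E_P\phi_\theta\ge2c_1$ for all unit $\theta$ with high probability. Hence $P(y\langle\theta,\xi\rangle\le-c_1)\ge c_1$. ∎

For $b>1$, it follows that both $\mathcal R_P(\theta)$ and $\mathcal R_b(\theta)$ are at least $c_1\max\{\log2,c_1|\theta|\}$. So the minimum $\ell^\star(b)$ is attained and positive.

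## C Training Dynamics: Control of the Flow

### C.1 Proof of Lemma 4.3

We work on the initialization events of Appendix B, with all training sentences tame. Let $\Delta V=V-V_0$, $\Delta u=u-u_0$ and $Z=u_0z^\top/h$. Define

$$\Phi=\|\Delta V-Z\|_F^2+|\Delta u|^2/m_1,\qquad\bar G=G^{(0)}+z+(Z-\Delta V)^\top\Delta u .$$

Then $h\Phi(0)=|z|^2$. By (4) and the convexity of $\ell$,

$$\tfrac12\dot\Phi=\langle G-\bar G,r\rangle\le\frac1n\sum_i\ell\big(y_i\langle\bar G,A^{(t)}(X_i)\rangle\big)-\widehat{\mathcal L}(t).\tag{9}$$

Consider the maximal initial subinterval of $[0,T]$ on which

$$h\Phi(t)+2h\int_0^t\widehat{\mathcal L}\le4\Lambda$$

and no key or query has moved by more than $1/\log L$. We show that both bounds improve on this interval.

*Values.* We have $\|\Delta V\|_F\le3\sqrt{\Lambda/h}$. Hence $|\Gamma|\le3\sqrt\Lambda$, and any $L$ columns of $V$ have operator norm $\lesssim L^{-1/2}$. Also $|\Delta u|\lesssim\sqrt\eta$. Since

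$$G=G^{(0)}+\Gamma+V^\top\Delta u,$$

any $L$ coordinates of $G$ have Euclidean norm $\lesssim\sqrt\Lambda$. The same holds for $\bar G$. In particular, $|F|\le L\|G\|_\infty\le\mathrm{poly}(L)$.

*Attention.* Every score has changed by $O((1+\sqrt\beta)/\log L)=o(1)$. So $A^{(t)}_j\le2\rho$ on tame sentences. By (5), every key and query has moved by

$$\lesssim\sqrt\Lambda\int_0^t\widehat{\mathcal L}\lesssim\Lambda^{3/2}/m\le\eta .$$

This improves the second bound. It also shows that every score has changed by $\lesssim\Lambda^{3/2}/m$. Therefore

$$|A^{(t)}_j(X)-A_j(X)|\lesssim\frac{\Lambda^{3/2}}m\,A_j(X).\tag{10}$$

*Outputs.* A tame sentence has $|A|\lesssim\sqrt L$. By (10), replacing $A^{(t)}$ by $A$ changes its inner product with $G$ or $\bar G$ by $\lesssim\Lambda^2\sqrt L/m\le\eta$. The remaining error terms satisfy

$$|\langle V^\top\Delta u,A\rangle|\lesssim\sqrt\eta,\qquad|\langle(Z-\Delta V)^\top\Delta u,A\rangle|\lesssim\sqrt{\Lambda L/m}\,\sqrt\eta\le\eta .$$

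Together with $|F^{(0)}|\le1/\log L$, these bounds give item 2. They also give

$$|\langle\bar G,A^{(t)}\rangle-\langle z,A\rangle|\le2/\log L .$$

Substituting in (9) and integrating,

$$h\Phi(t)+2h\int_0^t\widehat{\mathcal L}\le|z|^2+2e^{2/\log L}\,ht\,\widehat{\mathcal R}(z)\le3\Lambda .$$

This improves the first bound, so the interval is all of $[0,T]$. Item 1 follows because $\widehat{\mathcal L}$ is nonincreasing.

*Memorization.* A filler outside the training set has $\Gamma_j=0$. For a filler $j$ of sentence $i$, (4) gives

$$y_i\dot\Gamma_j=\langle u_0,u\rangle\,g_i\,A^{(t)}_j(X_i)/n .$$

Here $\langle u_0,u\rangle=(1+o(1))h$. Hence $y_i\Gamma_j$ is nondecreasing and equals $(1+o(1))\tau_iA_j(X_i)$. Tameness and the Cauchy–Schwarz inequality give

$$L/2\le\sum_{j\ge4}A_j(X_i)^2\le\rho L .$$

This proves the two-sided bound on $M_i$. It also gives $\frac L3\sum_i\tau_i^2\le|\Gamma|^2\le9\Lambda$, which implies the last two claims of item 3. ∎

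### C.2 Long Times and Test Sentences

Fix $c>0$ with $20c\le\min\{1,D-N-1\}$. When $\kappa<D-1$, also require $20c\le D-1-\kappa$. Let $n_0$ be the number of irregular training sentences, and put

$$z_\lambda=\lambda(2,2,-3,0,\dots,0).$$

This vector has margin at least $\lambda/2$ on regular sentences and at least $-7\lambda\rho$ on tame ones. For $\lambda\ge1$, therefore,

$$\widehat{\mathcal R}(z_\lambda)\le e^{-\lambda/2}+8\lambda\rho\,n_0/n .\tag{11}$$

**Lemma C.1.** *If the network is wide and $e/h\le T\le\exp(L^c)$, then Lemma 4.3 applies with $\Lambda\lesssim(1+n_0/L)\log^2(hT)$.*

*Proof.* Let $\lambda=2\log(hT)$. Start from $z_\lambda$, and set $z_j=16\lambda\rho y_i/L$ on the fillers of each irregular training sentence $i$. These fillers receive total attention at least $L/2$, so the margin of that sentence rises by at least $8\lambda\rho$. No other training sentence is affected. Thus $hT\widehat{\mathcal R}(z)\le1$ and

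$$|z|^2\le17\lambda^2+256\lambda^2\rho^2n_0/L .$$

Since $n_0\le n$ and the network is wide, $\eta\lesssim L^{4c-1}$. ∎

Call a test sentence **plain** at time $t$ if it is tame and $\sum_{l:x_l\ge4}|\Gamma_{x_l}|\le L^{-c/2}$. By Lemma 4.3, plain sentences satisfy

$$F^{(t)}(X)=\langle\theta(t),\xi(X)\rangle+o(1)\quad\text{uniformly}.\tag{12}$$

**Lemma C.2.** *Suppose that Lemma 4.3 applies and $\Lambda L^{2+2c}\le d$. At every $t\le T$,*

$$P_{\rm te}(\text{not plain})\lesssim\Lambda L^{1+2c}/d .$$

*If $\Lambda\lesssim1$, this probability is negligible.*

*Proof.* At most $9\Lambda L^{2c}$ fillers have $|\Gamma_j|>L^{-c}$. A sentence contains one of them with probability $O(\Lambda L^{1+2c}/d)$. If $\Lambda\lesssim1$ there are none, by item 3 of Lemma 4.3.

Over the filler positions, the variables $L^c|\Gamma_{x_l}|\,\mathbf 1\{|\Gamma_{x_l}|\le L^{-c}\}$ are independent and lie in $[0,1]$. Their total mean is at most $L^{1+c}|\Gamma|/\sqrt{d-3}\le4$. By the Chernoff bound, their sum exceeds $L^{c/2}$ with negligible probability. ∎

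## D Training Dynamics: Phase 1

**Lemma D.1.** *Suppose that Lemma 4.3 applies with $\Lambda=O(\log^2L)$, that $n_0=o(n)$, and that $\widehat{\mathcal L}(T)\to0$. Then every regular sentence, training or test, satisfies*

$$y\langle\theta(T),\xi\rangle\ge\log\big(1/\widehat{\mathcal L}(T)\big)-O(1).$$

*Proof.* At most $n/20$ training sentences have loss above $20\widehat{\mathcal L}(T)$. At most $L^{1+o(1)}=o(n)$ have $M_i>1$. So each of the four types contains a regular training sentence with neither property, and (3) gives the bound for that sentence. Since $|\theta|=O(\log L)$, two regular sentences of the same type differ in $\langle\theta,\xi\rangle$ by $o(1)$. ∎

**Proof of Theorem 3.1.**

*Item 1.* Here $n_0=0$. Take $z=z_\lambda$ with $\lambda=\log L$, and $hT=\log^3L$. By (11) and Condition 1, Lemma 4.3 applies with $\Lambda=18\log^2L$. It gives $\widehat{\mathcal L}(T)\to0$. By Lemma D.1, (3) and $M_i\ge0$, all training margins at time $T$ tend to infinity. So $T_1\lesssim1/m$.

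Conversely, (4) gives $|\theta(t)|\le4\rho ht$, and $M_i\le2\rho Lht/n$. By (3), $T_1\gtrsim1/m$.

*Item 3.* This follows from Lemma C.1 and item 1 of Lemma 4.3.

*Item 2.* Let $t_0=n/(hL)$. Fix a small $\varepsilon>0$ and put $T=L^{13\varepsilon}t_0$. By Lemma C.1 we may take $\Lambda\lesssim1+n_0/L$.

For $t\le t_0/(5\rho)$, every $M_i$ is at most $2/5$. By (2), some training sentence has $y_i\langle\theta,\xi(X_i)\rangle\le0$. Its margin is below $1$ by (3). Hence $T_1\ge t_0/(5\rho)$.

For the upper bound, we first show that $|\theta(t)|\le L^{3\varepsilon}$ on $[t_0,T]$. If $n_0\le L$, this follows from $|\theta|\le3\sqrt\Lambda$. Otherwise $L\Lambda\lesssim n_0\le nL^{-\kappa+\varepsilon}$, by Lemma 4.1 for $b<1$ and trivially for $b>1$. Let $\ell_i$ be the loss of sentence $i$. For $t\ge t_0$, Lemma 4.3 gives

$$\sum_i\ell_i\lesssim L\Lambda,\qquad\sum_iM_i^2\lesssim L\Lambda .$$

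By (2), (3) and $\ell(x)\ge-x$, at least $nL^{-\kappa-\varepsilon}$ sentences satisfy $c_1|\theta|\le\ell_i+M_i+1$. Averaging over them gives $|\theta|\lesssim L^{2\varepsilon}$, as required.

Cover the ball of radius $L^{3\varepsilon}$ in $\mathbb R^3$ by $\lesssim L^{9\varepsilon}$ closed cubes of side $1/(3\rho)$. During $[t_0,T]$, the vector $\theta$ spends total time $\gtrsim L^{4\varepsilon}t_0$ in one of them. Let $t\le T$ be its last visit to that cube.

Suppose that sentence $i$ has margin below $1$ at time $t$. Since $M_i$ is nondecreasing, (3) shows that its margin was at most $3$ during all earlier visits. So $g_i\ge1/(1+e^3)$ during those visits, and

$$M_i(t)\ge L\tau_i/3\gtrsim L^{4\varepsilon}.$$

But $|\langle\theta,\xi(X_i)\rangle|\lesssim L^{3\varepsilon}$, which contradicts (3). Thus $T_1\le L^{13\varepsilon}t_0$, and $\varepsilon$ is arbitrary. ∎

## E Training Dynamics: Phase 2

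### E.1 Proof of Theorem 3.2: Upper Bounds

*The case $b<1$.* Let $K>0$ be arbitrary if $b<b_{\rm voc}$, and let $0<K<\kappa$ otherwise. Lemma 4.1 gives $K'>K$ such that irregular sentences have measure at most $L^{-K'}$ under both distributions.

Take $hT=L^K$ and $z=z_\lambda$ with $\lambda=2K\log L$. By (11), Lemma 4.3 applies with $\Lambda=18\lambda^2$. Hence $\widehat{\mathcal L}(T)\lesssim L^{-K}$. Test sentences fall into three groups:

- Plain regular sentences have loss $\lesssim L^{-K}$, by Lemma D.1 and (12).
- Plain irregular sentences have loss $\lesssim1$ and measure at most $L^{-K'}$.
- The remaining sentences have polynomially bounded loss and negligible measure, by Lemma C.2.

So $\mathcal L(T)\lesssim L^{-K}$. Since $m\le\mathrm{poly}(L)$, this proves item 1. Letting $K\uparrow\kappa$ proves the upper bound in item 2.

*The case $b>1$.* Let $\theta^\star$ minimize $\mathcal R_b$. Take $z=(\theta^\star,0,\dots,0)$ and $hT=\log L$. By Lemma 4.2, $\widehat{\mathcal R}(z)=\ell^\star(b)+o(1)\le1$. Lemma 4.3 applies with $\Lambda=2\log L$, and gives $\widehat{\mathcal L}(T)\le\ell^\star(b)+o(1)$.

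The average of the $M_i$ is $\lesssim\sqrt{L/n}$. So (3) gives $\mathcal R_{P_{\rm tr}}(\theta(T))\le\ell^\star(b)+o(1)$. Since $\mathcal R_{P_{\rm tr}}(\theta)\ge c_1^2|\theta|$, the vector $\theta(T)$ is bounded. Lemma C.2, (12) and uniform convergence now yield

$$\mathcal L(T)=\mathcal R_{P_{\rm te}}(\theta(T))+o(1)\le\ell^\star(b)+o(1).\qquad∎$$

### E.2 Proof of Theorem 3.2: Lower Bounds

Apply Lemma C.1 with $T=\exp(L^c)$. We have $n_0\le\min\{n,nL^{-\kappa+c}\}$. In particular $\Lambda\lesssim L^{2c}n/L$, so Lemma C.2 applies. By the choice of $c$, at every $t\le T$,

$$P_{\rm te}(\text{not plain})\lesssim L^{4c}\big(L^{1-D}+L^{N-D-\kappa+c}\big)\lesssim L^{-\kappa-15c}.\tag{13}$$

Combine this with (2) and (12). At every such time, a set of test sentences of measure $\gtrsim L^{-\kappa}$ satisfies

$$yF^{(t)}(X)\le-c_1|\theta(t)|+o(1).\tag{14}$$

For $b>1$, this set has measure at least $c_1/2$. Each of its sentences has loss at least $\log2-o(1)$. This proves the lower bound in item 2.

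For item 3, fix a large constant $C'$. If $|\theta(t)|\ge C'$, then (14) gives $\mathcal L(t)\ge1>\ell^\star(b)$. If $|\theta(t)|\le C'$, then (13) and tameness show that sentences which are not plain contribute $o(1)$ to $\mathcal R_{P_{\rm te}}(\theta(t))$. Hence

$$\mathcal L(t)\ge\mathcal R_{P_{\rm te}}(\theta(t))-o(1)\ge\ell^\star(b)-o(1).$$

Finally, $\ell(x)\ge\log2-x/2$ and $\mathbb E_{P_{\rm te}}|\xi|\le3+o(1)$. So $|\theta(t)|\le1/100$ implies

$$\mathcal L(t)\ge\log2-0.015-o(1)>2/3 .$$

Whenever $\mathcal L(t)\le2/3$, we therefore have $|\theta(t)|>1/100$, and all sentences in (14) are misclassified. ∎

### E.3 Proof of Theorem 3.3

With high probability, all initial scores are $O(\beta\sqrt{\log L})=o(1)$. Position $i$ therefore receives attention $(1+o(1))\sum_{l=i}^L1/l\le2\log L$. Item 1 of Lemma 4.1 follows as before. The special words have uniform positions, so $\mathbb E_{P_{\rm te}}|\xi|\le3+o(1)$, and $\xi$ converges in law to $(\chi_jE_j)_{j\le3}$ for independent standard exponential variables $E_j$.

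The proofs of Lemmas 4.3, C.1 and C.2 are unchanged by the mask. Using $n_0\le n$, we obtain (12) on a set of test measure $1-o(1)$ at every $t\le\exp(L^c)$. As in Section E.2, $\mathcal L(t)\le2/3$ forces $|\theta(t)|>1/100$.

In the limit, every $\theta\ne0$ has a strictly negative margin with probability at least $1/6$. Indeed, if $\theta_3>0$, it fails on all of type $(0,0,1)$. If $\theta_3=0$, it fails on a whole negative type when $\theta_1$ or $\theta_2$ is positive, and on the positive type otherwise. If $\theta_3<0$, put $s_j=|\theta_3|/((\theta_j)_++|\theta_3|)\in(0,1]$ for $j=1,2$. The probability of a negative margin is then at least

$$\frac{s_1s_2}2+\frac{1-s_1}6+\frac{1-s_2}6\ge\frac16,$$

because $s_1s_2\ge s_1+s_2-1$.

To make this uniform in $\theta$, consider the functions

$$\min\big\{1,\;K(-y\langle\theta,\xi\rangle-1/K)_+\big\}.$$

Their limiting means are continuous in $\theta$ and increase with $K$ to the probability of a negative margin. By compactness, for each $\varepsilon>0$ one value of $K$ makes them exceed $1/6-\varepsilon$ on the whole unit sphere. For that $K$, the means at finite $L$ are uniformly Lipschitz in $\theta$, so they converge uniformly. Thus, for large $L$ and all $\theta$,

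$$P_{\rm te}\big(y\langle\theta,\xi\rangle\le-|\theta|/K\big)\ge1/6-2\varepsilon .$$

Together with (12) and $|\theta(t)|>1/100$, this proves the theorem. ∎
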